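# Self-Consistent Supply Curves for Contract Fulfillment in Second Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a second price auction market whose bidders are fulfilling impression contracts, so that the supply curve each one plans against is produced by the plans of the others. The market is large and stationary, and targeting criteria may overlap. Missed items carry a finite penalty, contracts bid their marginal cost, and each item has a positive chance of attracting no outside bid. We prove that exactly one family of supply curves is self-consistent, and that its bids are asymptotically optimal for a single firm holding all of the contracts. With a common penalty and bounded outside bids, we obtain two-sided Pareto bounds of index one on the price tail, and the exact constant in an intermediate price range for fixed contract sizes. For large identical contracts with one item type, adequate supply and no outside bidders, we compute the exponential rate at which opening bids and failure probabilities vanish. Under a further explicit condition these contracts are served newest first, which reverses the order known for buyers of a single item.

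**Keywords.** Real-time Bidding; Second Price Auction; Impression Contracts; Mean Field Equilibrium; Large Deviations

## 1 Introduction

Many display advertisements are sold one impression at a time by auction. A Demand Side Platform (DSP) bids in these auctions to fulfill contracts, each of which requires a number of impressions of specified types by a deadline.

Kinnear, Mazumdar and Marbach [1] summarize the competition facing a DSP by a *supply curve*. They derive it from a market in which rivals come and go as in an $M/G/\infty$ queue, with bids drawn from an arbitrary distribution. They then compute the cheapest deterministic plan for a given curve. For one contract in a stationary market, this plan is a constant bid, and items accumulate along a straight line.

If the rivals are also fulfilling contracts, their bids are no longer arbitrary, because they are responses to the same curve. This paper asks: *which supply curves reproduce themselves, and what do they look like?*

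Under the deterministic plan, identical contracts would simply tie. What separates them is their luck in past auctions, so we give each contract its exact stochastic control problem. Since random supply can always fall short, we charge a finite penalty per missing item, as in the best-effort formulation of [1].

### 1.1 Literature Review

The closest work is that of Coey, Larsen and Platt [2], who solve for the steady state of second price auctions among buyers with deadlines. Their model includes discounting, which ours does not, but each buyer needs only one item. Bids then rise with age, so the ranking of buyers is known before prices are computed. When several items are required, a young contract that needs many must be compared with an old one that needs few, and the ranking is itself an unknown.

Mean field equilibria of repeated auctions were shown to exist for learning bidders in [3] and for queues in [4]. For budget constrained bidders, [5] proves existence of a fluid equilibrium, and uniqueness under additional conditions. Second price pacing equilibria need not be unique [6].

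Several of our tools are borrowed. The single contract problem is a buyer's version of the dynamic pricing model of [7]; see also [8]. Martingales associated with optimal prices appear in [9, 10]. The first step of our uniqueness proof follows the monotonicity method of Lasry and Lions [11]. The principle that charging bidders their externality supports dynamic efficiency is familiar from [12]. We also use Border's feasibility inequalities [13], and a branching and monotone coupling method from load balancing [14].

### 1.2 Contributions

Our model is stationary, and we assume throughout that each item attracts no outside bid with positive probability. To our knowledge the following results are new for contracts requiring more than one item.

1. For any finite collection of contract classes, exactly one family of supply curves is self-consistent under marginal cost bidding (Theorem 4.1).
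2. As the market grows, these bids minimize the long-run cost of one DSP holding every contract, among all online policies (Theorem 4.2).
3. With a common penalty and bounded outside bids, the probability of a price above $x$ is of order $1/x$ between the largest opening or outside bid and half the penalty. For fixed contract sizes we find the exact constant well inside this range (Theorem 5.1).
4. For large identical contracts with one item type, adequate supply and no outside bidders, opening bids vanish at an explicit exponential rate (Theorem 6.1). Under an additional condition, younger contracts outbid older ones, and the acquisition path is an explicit concave curve (Theorem 6.2).

### 1.3 Outline

Section 2 describes the market and Section 3 treats a single contract. Section 4 establishes existence, uniqueness and optimality. Sections 5 and 6 study the price tail and large contracts. The longer proofs are in the Appendix.

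## 2 Market Model and Supply Curves

### 2.1 Supply Side and Demand Side

In a market of size $L$, items of type $j\in[M]$ arrive as a Poisson process of rate $L\lambda_j>0$. Each item has an independent *outside price* $Y_j\ge0$, the highest bid among participants who hold no contract. Its distribution function is $H_j$.

**Assumption 2.1.** $H_j(0)>0$ for every $j$.

This holds in the Poisson market of [1]. It also holds when there are no outside bidders, in which case $Y_j=0$.

Contracts of class $i\in[N]$ arrive as a Poisson process of rate $La_i>0$. Each requires $C_i\ge1$ items within time $T_i>0$, and pays $v_i>0$ for each item it misses. Let $\bar v=\max_i v_i$.

An item of type $j$ is offered to each unexpired class $i$ contract independently with probability $r_{ij}/L$, where $r_{ij}=0$ if the class does not target that type. A contract therefore sees type $j$ items at rate $\ell_{ij}=\lambda_jr_{ij}$. We assume $\ell_i=\sum_j\ell_{ij}>0$. Fulfilled contracts do not bid.

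### 2.2 Supply Curves

The *state* $s=(i,k,\tau)$ of an unfulfilled contract records its class, the number $k\ge1$ of items it still needs, and its remaining time $\tau$. Suppose that contracts bid $b(s)$, and that the population per unit of market size is a measure $m$ on states. Write $m_j(ds)=r_{ij}\,m(ds)$.

In the mean field model, the contracts bidding on a type $j$ item form a Poisson process $\Xi_j$ with intensity $m_j$, independent of $Y_j$. The *price* faced by one more bidder is the highest of all these bids. Its distribution function is

$$W_j(x)=H_j(x)\exp\big(-m_j\{b>x\}\big),\qquad x\ge0. \tag{1}$$

This is the form derived in [1, Proposition 2.2]. We call $W_j$ the supply curve, omitting the factor $\lambda_j$ used there. Theorem 4.2 will justify (1) as $L\to\infty$.

The Mecke formula [15, Theorem 4.1] states that, for $g\ge0$,

$$\mathbb E\sum_{s\in\Xi_j}g(s,\Xi_j\setminus s)=\int\mathbb E\,g(s,\Xi_j)\,m_j(ds).$$

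If the law of $b$ under $m_j$ has no atoms, it gives, for every Borel set $E$ of states,

$$\int_EW_j(b)\,dm_j=\mathbb P\{\text{a contract in }E\text{ wins}\}\le1-e^{-m_j(E)}. \tag{2}$$

## 3 A Single Contract: Preliminaries

Let $W=(W_j)$ be any distribution functions on $[0,\infty)$ with $W_j(0)>0$, and suppose that a contract faces independent prices with these laws. Define

$$G_i(x)=\sum_j\ell_{ij}\int_0^xW_j(z)\,dz,$$

with $G_i(x)=0$ for $x<0$. This function is convex, $\ell_i$-Lipschitz, and strictly increasing on $[0,\infty)$. We drop the index $i$ when the class is fixed.

The expected remaining cost $V_k(\tau)$ solves

$$V_k'=-G(V_k-V_{k-1}),\qquad V_k(0)=kv,\qquad V_0=0. \tag{3}$$

The marginal costs $b_k=V_k-V_{k-1}$ therefore solve

$$b_k'=-\big(G(b_k)-G(b_{k-1})\big),\qquad b_k(0)=v,\qquad b_0=0. \tag{4}$$

These equations define $b_k(\tau)$ for all $k\ge1$ and $\tau\ge0$. We call $b_C(T)$ the *opening bid*.

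**Proposition 3.1 (Marginal Cost Bidding).** *It is optimal to bid $b_k(\tau)$ on every item offered. For $\tau>0$ and $k\ge1$ we have $b_{k-1}(\tau)<b_k(\tau)<v$ and $b_k'(\tau)<0$.*

This is standard, and a proof is included in the Appendix. Other bids may be equally good where $W$ is flat. We always select the marginal cost, which is the weakly dominant bid in each auction given the continuation cost.

Let $K(t)$ be the number of items still needed at age $t$. It decreases by one at rate

$$\omega_k(\tau)=\sum_j\ell_{ij}W_j(b_k(\tau)).$$

The contract *fails* if $K(T)>0$. Let $\pi_k(\tau)$ be the probability of failure from state $(k,\tau)$.

**Proposition 3.2 (Bids Measure the Risk of Failure).** *We have*

$$G(b_k(\tau))=G(v)\,\pi_k(\tau). \tag{5}$$

*If the current bid is $b$ and $b\le x\le v$, then the bid reaches $x$ with probability exactly $G(b)/G(x)$.*

**Proof:** Put $g_k=G(b_k)/G(v)$. Since $b_k$ is strictly monotone, $G'(b_k)=\omega_k$ for all but countably many $\tau$. By (4), $g_k'=-\omega_k(g_k-g_{k-1})$, with $g_k(0)=1$ and $g_0=0$. This is the backward equation for $\pi_k$, which proves (5).

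Along the life of a contract, the conditional probability of failure is a martingale that ends at $0$ or $1$. It has no upward jumps. Optional stopping at the level $G(x)/G(v)$ gives the second claim. ∎

## 4 Self-Consistent Supply Curves

Given $W$, Section 3 determines the bids $b$ and the processes $K_i$. These determine the stationary population

$$m(i,k,d\tau)=a_i\,\mathbb P\{K_i(T_i-\tau)=k\}\,d\tau,\qquad 1\le k\le C_i,\quad 0\le\tau\le T_i.$$

The win rates are bounded above and away from zero, so $m$ has an almost everywhere positive density. By Proposition 3.1, the law of $b$ has no atoms under any measure with a density in $\tau$.

**Definition 4.1 (Self-Consistency).** The curves $W$ are *self-consistent* if these $b$ and $m$ satisfy (1).

**Proposition 4.1 (Existence).** *Under Assumption 2.1, self-consistent supply curves exist.*

The proof is in the Appendix.

### 4.1 A Convex Potential

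For self-consistent $W$, define the cost rate

$$J(W)=\sum_ia_iv_i\,\mathbb EK_i(T_i)+\sum_j\lambda_j\,\mathbb E[Y_j;\ \text{a contract wins}].$$

A DSP that held every contract and submitted only the highest of their bids would pay this amount per unit of time and of market size.

Fix a self-consistent $W$, with its $V$, $b$ and $m$. Put $n_j(x)=m_j\{b>x\}$ and $\bar V=\sum_ia_iV_{i,C_i}(T_i)$. For bounded functions $\nu_j\ge0$, define

$$\Psi(\nu)=\bar V+\sum_j\lambda_j\int_0^{\bar v}\Big[W_j\nu_j-H_j\big(1-e^{-\nu_j}\big)\Big]dx.$$

Since $W_j=H_je^{-n_j}$,

$$\Psi(\nu)-\Psi(n)=\sum_j\lambda_j\int_0^{\bar v}W_j\Big[e^{-(\nu_j-n_j)}-1+(\nu_j-n_j)\Big]dx\ge0, \tag{6}$$

with equality only if $\nu=n$ almost everywhere.

Now suppose that unfulfilled contracts instead win type $j$ items at rate $\ell_{ij}u_j$, where $u_j\in[0,1]$ may depend on the contract's history. Let $\tilde K_i$ and $\tilde m$ be the resulting processes and population, and let $u_j(s)$ be the conditional mean of $u_j$ given the state. Put $\nu_j(x)=\tilde m_j\{b>x\}$, still using the original bids $b$.

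By (3), $V$ increases at rate $G_i(b)$ as a contract ages, and it drops by $b$ at each win. Dynkin's formula, summed over classes, gives

$$\sum_ia_iv_i\,\mathbb E\tilde K_i(T_i)=\bar V+\sum_j\lambda_j\left(\int_0^{\bar v}W_j\nu_j\,dx-\int u_j\,b\,d\tilde m_j\right). \tag{7}$$

### 4.2 Uniqueness

**Theorem 4.1 (Uniqueness).** *Under Assumption 2.1, exactly one family of supply curves is self-consistent in the sense of Definition 4.1.*

**Proof:** Let $W$ and $\tilde W$ be self-consistent. We show first that their populations agree, and then that their bids agree.

*Populations.* Consider a type $j$ auction among a Poisson process $\tilde\Xi_j$ of intensity $\tilde m_j$, with bids $\tilde b$. Let $s^*$ be the winning contract, if there is one, and put

$$R_j=\Big(\max_{s\in\tilde\Xi_j}b(s)-Y_j\Big)^+-\big(b(s^*)-Y_j\big)\mathbf 1\{\text{a contract wins}\}\ge0,$$

where an empty maximum is zero. The first term has mean $\int_0^{\bar v}H_j(1-e^{-\nu_j})\,dx$. Apply (7) with $u_j=\tilde W_j(\tilde b)$. By (2), its last integral equals $\mathbb E[b(s^*);\text{a contract wins}]$. Hence

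$$J(\tilde W)=\Psi(\nu)+\sum_j\lambda_j\,\mathbb ER_j. \tag{8}$$

Taking $\tilde W=W$ shows that $J(W)=\Psi(n)$. By (6) and (8), $J(\tilde W)\ge J(W)$, and exchanging the two families gives equality. Thus $R_j=0$ almost surely and $\nu_j=n_j$ almost everywhere. By right continuity, $\nu_j=n_j$ everywhere.

Ties have probability zero, so $R_j=0$ means that this auction has the same winner under $b$ as under $\tilde b$. Under $b$, its price distribution is $H_je^{-\nu_j}=W_j$. Applying (2) to both bid functions gives

$$\tilde W_j(\tilde b(s))=W_j(b(s))\qquad\text{for }\tilde m_j\text{-almost every }s.$$

Since $\tilde m$ has a positive density, the two win rates agree for every $(i,k)$ and almost every $\tau$. Therefore $\tilde m=m$.

*Bids.* Let $\delta=\sup_s(b(s)-\tilde b(s))\ge0$. Since the populations agree, (1) gives $W_j(x+\delta)\ge\tilde W_j(x)$ for $x\ge0$. Fix a class, and put $e_k=\tilde b_k+\delta-b_k\ge0$. Then

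$$\tilde G(\tilde b_k)-\tilde G(\tilde b_{k-1})\le G(\tilde b_k+\delta)-G(\tilde b_{k-1}+\delta)\le G(b_k+e_k)-G(b_{k-1}).$$

By (4), $e_k'\ge G(b_k)-G(b_k+e_k)\ge-\ell_ie_k$. As $e_k(0)=\delta$, we obtain $e_k\ge\delta e^{-\ell_iT_i}$ on $[0,T_i]$. But the infimum of $e_k$ over all states is zero, so $\delta=0$. By symmetry $b=\tilde b$, and (1) gives $W=\tilde W$. ∎

From now on, $W$, $b$, $m$ and $J$ refer to this unique solution.

### 4.3 Optimality

Return to the market of size $L$, started empty, and let one DSP hold every contract. An *online policy* sees the entire past, the outside price of the current item, and the contracts to which that item is offered. It may buy the item at the outside price for one of these contracts that is unfulfilled. Let $A_L(t)$ be its expected payments and penalties up to time $t$.

**Theorem 4.2 (Asymptotic Optimality).** *Under Assumption 2.1 there is a constant $c_0$, independent of $L$, such that every online policy satisfies*

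$$\liminf_{t\to\infty}\frac{A_L(t)}{Lt}\ge J-\frac{c_0}{L}.$$

*The policy that submits the largest $b(s)$ among the contracts offered an item, and gives the item to that contract if it wins, satisfies*

$$\lim_{L\to\infty}\limsup_{t\to\infty}\frac{A_L(t)}{Lt}=J.$$

*Under this policy, the distribution function $W_j^{L,t}$ of the highest bid on a type $j$ item at time $t$ satisfies $\lim_L\limsup_t|W_j^{L,t}(x)-W_j(x)|=0$ for every $x$.*

The proof is in the Appendix.

**Remark 4.1 (Competing with Oneself).** It is noted in [1, Remark 5.1] that solving each contract separately puts a DSP in competition with itself. In our large market this costs nothing to first order, provided that each contract plans against the self-consistent curve and only the highest bid is submitted.

**Remark 4.2 (Priority).** With one item type and a common penalty, the function $G_i/G_i(v)$ does not depend on $i$. By (5), the highest contract bid then comes from *the contract most likely to fail*, whatever the sizes and durations involved.

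## 5 The Price Tail

Assume in this section that all classes have the same penalty $v$. Assume also that some $\beta<v$ is an upper bound on all opening bids and outside prices. Prices above $\beta$ are then caused only by contracts that have fallen behind. Let $\phi_i$ be the failure probability of a new class $i$ contract.

**Theorem 5.1 (Pareto Tail).** *Under these assumptions and Assumption 2.1, the following hold.*

*(a) For $\beta\le x<v$,*

$$\sum_ia_i\phi_i\left(\frac{G_i(v)}{G_i(x)}-1\right)\le\sum_j\lambda_j\big(1-W_j(x)\big)\le\sum_ia_iC_i\phi_i\frac{G_i(v)}{G_i(x)}. \tag{9}$$

*In particular, for $\beta\le x\le v/2$,*

$$\frac12\le\frac{x\sum_j\lambda_j(1-W_j(x))}{v\sum_ia_i\phi_i}\le\frac{\max_iC_i}{\min_jW_j(0)}.$$

*(b) Keep $\lambda_j,a_i,r_{ij},C_i$ fixed, and let $T_i,H_j,v,\beta,x$ vary so that $v/x\to\infty$ and $x/(\beta\log(v/x))\to\infty$. Then, for every $j$,*

$$1-W_j(x)=(1+o(1))\,\frac vx\sum_i\frac{a_i\phi_ir_{ij}}{\ell_i}.$$

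**Proof of (a):** By (2), the middle term of (9) equals $\sum_ia_i\mathbb EZ_i$, where $Z_i$ counts the wins of a class $i$ contract at bids above $x$. By Proposition 3.2, its bid reaches $x$ with probability $\phi_iG_i(v)/G_i(x)$. If it does not, then $Z_i=0$, and in any case $Z_i\le C_i$. This proves the upper bound.

Once the bid reaches $x$, it rises until the next win. So either $Z_i\ge1$ or the contract fails, which proves the lower bound. The last claim follows from

$$\frac vx\le\frac{G_i(v)}{G_i(x)}\le\frac{v}{x\min_jW_j(0)}.\qquad∎$$

Part (b) is proved in the Appendix.

**Example 5.1.** Take one item type, no outside bidders, and $\sum_ia_iC_i<\lambda$. By (2), $W(0)\ge1-\sum_ia_iC_i/\lambda$. As all durations grow, each $\phi_i$ therefore tends to zero exponentially. Taking $\beta$ to be the largest opening bid, (5) shows that $\beta/v$ does too. The range in part (b) then covers arbitrarily many orders of magnitude.

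## 6 Large Contracts

Take one item type, one class and no outside bidders, with

$$\lambda=r=1,\qquad C=\lfloor cT\rfloor,\qquad a=\rho/T.$$

We fix $c,\rho>0$ and let $T\to\infty$. Here $c$ is the fraction of its auctions that a contract must win, and $\rho$ is the mean number of unexpired contracts offered an item. The load on the market is $\rho c$.

**Assumption 6.1 (Adequate Supply).** $\rho c<1-e^{-\rho}$.

The right side is the fraction of items offered to at least one unexpired contract. Define

$$w=1-\rho c,\qquad\kappa(t)=c-\frac{1-e^{-\rho t}}{\rho},$$

and let $t^*<1$ be the zero of $\kappa$.

Write $Q_k(\theta)=\mathbb P\{\mathrm{Po}(\theta)<k\}$. Put $I(z,\theta)=\theta-z+z\log(z/\theta)$ for $0\le z<\theta$, and $I(z,\theta)=0$ for $z\ge\theta$. This function is homogeneous of degree one. Chernoff's bound and Stirling's formula give

$$Q_k(\theta)\le e^{-I(k,\theta)},\qquad-\frac1T\log Q_{k_T}(\theta_T)\to I(z,\theta) \tag{10}$$

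whenever $k_T/T\to z>0$ and $\theta_T/T\to\theta>0$.

### 6.1 The Price Level

**Theorem 6.1 (Price Exponent).** *In the market of this section, under Assumption 6.1, let*

$$\gamma=\min_{0\le t\le t^*}I\big(\kappa(t),1-t\big).$$

*Then $\gamma>0$, the failure probability is $e^{-\gamma T+o(T)}$, and the opening bid is $ve^{-\gamma T+o(T)}$. For each $0<\alpha<\gamma$,*

$$1-W(ve^{-\alpha T})=e^{-(\gamma-\alpha)T+o(T)}.$$

The proof is in the Appendix.

**Remark 6.1 (A Congestion Threshold).** A contract with no rivals fails with exponent $I(c,1)$. Light competition leaves this exponent unchanged. Indeed, suppose that $w\ge(1-c)/\log(1/c)$. Then $w\ge c$, so $q=\kappa(t)/(1-t)\le c$ for $t<t^*$, and

$$\frac d{dt}I(\kappa(t),1-t)=e^{-\rho t}\log\frac1q-(1-q)\ge0.$$

Thus $\gamma=I(c,1)$. On the other hand, for fixed $c$ the exponent is nonincreasing in $\rho$. It is at most $1-t^*$, which tends to zero at the boundary of Assumption 6.1. Competition therefore begins to affect the exponent at a strictly positive value of $\rho$, while supply is still adequate.

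### 6.2 Acquisition Paths

When $C=1$, the oldest unfulfilled contract in an auction wins it. Large contracts can be ranked in the opposite order.

**Theorem 6.2 (Newest First).** *In the market of this section, suppose that Assumption 6.1 holds and that*

$$I(c+w\Delta,\,1)<I(c/w,\,1-\Delta)\quad\text{for some }\Delta\in(0,1). \tag{11}$$

*For fixed $0\le t_1<t_2<t^*$, take two independent contracts of ages $t_1T$ and $t_2T$. The younger bids more with probability tending to one. Moreover,*

$$\frac{C-K(tT)}{T}\to\min\left\{c,\ \frac{1-e^{-\rho t}}{\rho}\right\}$$

*in probability, uniformly in $t\in[0,1]$.*

The proof is in the Appendix. The intuition comes from (5). A typical contract becomes safer as it collects items, so its bid falls and it yields to later arrivals. Delivery is front-loaded, although the market is stationary and nobody discounts the future.

**Remark 6.2 (Range of the Condition).** Condition (11) holds in each of two regimes.

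- *Any fixed $c<1$, with $\rho$ small enough.* At $w=1$ it holds for $0<\Delta<1-c$, because $(\partial_z+\partial_\theta)I=\log(z/\theta)+1-z/\theta<0$ for $z<\theta$.
- *Any fixed load $\rho c<1$, with $c$ small enough.* At $c=0$ it reads $w(1-\log(w\Delta))>1$, which holds for small $\Delta$.

Both claims follow by continuity, and Assumption 6.1 also holds in both regimes. We do not claim that (11) is necessary.

## 7 Conclusion

In the stationary mean field market studied here, the contracts and the outside prices determine the supply curve uniquely. The resulting bids solve the stochastic many-contract problem asymptotically, using one scalar bid per contract. Under the additional assumptions of Sections 5 and 6, they also produce Pareto price tails and front-loaded delivery. Neither effect is visible in the deterministic plan.

We have not treated time-varying supply, where the identity (5) can fail. The acquisition path of large contracts outside condition (11) also remains open.

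## A Proofs

### Proof of Proposition 3.1

Since $G$ is Lipschitz, (3) has a unique solution. Under any policy, the sum of past payments and the current value of $V$ has drift

$$\sum_j\ell_{ij}\,\mathbb E\big[(b_k-P_j)^+-(b_k-P_j)\mathbf 1\{\text{win}\}\big],\qquad P_j\sim W_j.$$

This is nonnegative, and it is zero for the bid $b_k$. At the deadline $V$ equals the penalty, which proves optimality.

The equation $b_1'=-G(b_1)$ shows that $b_1$ is positive and strictly decreasing. For $k\ge2$, put $d=b_k-b_{k-1}$. Then $d(0)=0$ and $d'=-\sigma(\tau)d-b_{k-1}'$, where $0\le\sigma\le\ell_i$ is a difference quotient of $G$. By induction $-b_{k-1}'>0$ for $\tau>0$. Hence $d>0$, and (4) gives $b_k'<0$. ∎

### Proof of Proposition 4.1

Let $\mathcal K$ be the set of $M$-tuples of nonincreasing functions $n_j:[0,\bar v]\to[0,\sum_ia_ir_{ij}T_i]$. It is convex, and it is compact in $L^1$ by Helly's theorem. Take right continuous versions that vanish on $[\bar v,\infty)$.

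Given $n\in\mathcal K$, form $W_j=H_je^{-n_j}$ and then $b$ and $m$. Map $n$ to the tuple of functions $x\mapsto m_j\{b>x\}$, which lies in $\mathcal K$. We show that this map is continuous.

Suppose that $n^{(p)}\to n$ in $L^1$. Then $G_i^{(p)}\to G_i$ uniformly, so $b^{(p)}\to b$ uniformly by Gronwall's inequality. By monotonicity, $W_j^{(p)}(x_p)\to W_j(x)$ whenever $x_p\to x\in(0,\bar v)$ and both $H_j$ and $n_j$ are continuous at $x$.

Each $b_{i,k}$ is strictly monotone, so the win rates converge for all but countably many $\tau$. They are bounded, and hence $m^{(p)}\to m$ in total variation. Since $m_j\{b=x\}=0$, we have $m_j^{(p)}\{b^{(p)}>x\}\to m_j\{b>x\}$ for every $x$, and so also in $L^1$. Schauder's theorem gives a fixed point, which satisfies (1) by right continuity. ∎

### Proof of Theorem 4.2

*Lower bound.* Let $F(t)$ be the sum of $V(s)$ over the contracts present at time $t$. Put $\nu_j^t(x)=L^{-1}\sum r_{ij}\mathbf 1\{b(s)>x\}$, summing over the unfulfilled ones. We compute the drift of $F$ plus the accumulated cost.

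Arrivals contribute $L\bar V$. Aging contributes $\sum G_i(b(s))=L\sum_j\lambda_j\int W_j\nu_j^t\,dx$. Deadlines contribute nothing, since the penalty replaces $V$. At a type $j$ auction the decrease is at most $(\max b-Y_j)^+$, with the maximum over the contracts offered the item. This has conditional mean

$$\int_0^{\bar v}H_j(x)\Big(1-\prod_{s:\,b(s)>x}(1-r_{ij}/L)\Big)dx\le\int_0^{\bar v}H_j\big(1-e^{-\nu_j^t}\big)dx+\bar v\sum_s(r_{ij}/L)^2.$$

Auctions occur at rate $O(L)$, and the expected number of contracts present is $O(L)$. By (6), the expected drift is at least

$$L\,\mathbb E\Psi(\nu^t)-O(1)\ge LJ-O(1).$$

Since $\mathbb EF(t)=O(L)$ uniformly in $t$, the lower bound follows.

*Forgetting the initial state.* Now use the bids $b$, with any ties broken in a fixed order. Let $\bar T=\max_iT_i$, fix $S>0$, and take $t\ge S+\bar T$. At time $t-S$, start three copies of the market with the same contracts, items, offers and outside prices. Their remaining requirements are initialized as follows:

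- in the lower copy they are all zero;
- in the upper copy they are all $C_i$;
- in the third copy they are drawn independently from the mean field law of $K_i$ at each contract's age.

Coordinatewise order between any two copies is preserved. Indeed, suppose a contract has the same requirement in both and wins in the larger. Its rivals bid no more in the smaller, so it wins there too. Thus the true market and the third copy both stay between the lower and upper copies.

Let $X$ be the total difference in requirements between the upper and lower copies. If a contract wins an item in the lower copy, some contract wins it in the upper copy. Hence $X$ never increases.

Let $p=\min_ie^{-\ell_iT_i}$. Given the past, each contract present has probability at least $p$ of receiving no further offers. It then leaves within time $\bar T$ and removes its current difference from $X$. Therefore

$$\mathbb EX(t)\le O(L)\,(1-p)^{\lfloor S/\bar T\rfloor}.$$

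An auction can differ between the true market and the third copy only if the item is offered to one of at most $X$ contracts. At time $t$ this has probability $O(\mathbb EX(t)/L)$. Such an auction changes the cost by at most $\bar v$, and the penalties paid after $t$ differ by at most $\bar vX(t)$. So the expected costs on $[t,t+1]$ differ by $O(\mathbb EX(t))$.

*The third copy.* Fix $S$ and let $L\to\infty$. Starting from an item, or from a contract at its deadline, explore backwards to time $t-S$. For each item, list the contracts to which it was offered. For each contract, list the earlier items offered to it.

The first lists are Poisson with intensities $a_ir_{ij}\,d\tau$, and the second are Poisson with rates $\ell_{ij}$. The exploration is therefore dominated by an almost surely finite branching process that does not depend on $L$. A contract already found is also offered a newly found item with probability $O(1/L)$. Hence, with probability tending to one, the exploration can be coupled to agree with the tree in which all lists are independent.

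On this tree, contracts meeting at an item have independent histories. The population $\mu^\theta$ at time $\theta$ thus solves the forward equation in which state $s$ wins at rate

$$\sum_j\ell_{ij}H_j(b(s))\exp\big(-\mu_j^\theta\{b>b(s)\}\big).$$

This rate is Lipschitz in $\mu^\theta$ for total variation, so the solution is unique by Gronwall's inequality. It starts at $m$, which is a stationary solution, and so it stays at $m$.

In the third copy, the price law therefore tends to $W_j$, and the expected cost on $[t,t+1]$ is $L(J+o(1))$. These quantities do not depend on $t$. Letting $S\to\infty$ and averaging over time completes the proof. ∎

### Proof of Theorem 5.1(b)

By (5) and convexity, $\phi_iG_i(v)/G_i(z)\le\beta/z$ for $z\ge\beta$. So (9) gives a fixed constant $c_1$ such that

$$1-W_j(z)\le c_1\beta/z,\qquad z\ge\beta. \tag{12}$$

Integrating, $G_i(z)\sim\ell_iz$ whenever $z/\beta\to\infty$. Fix a class, and put $y=G_i(x)/G_i(v)\sim x/v$. Its bid reaches $x$ with probability $\phi_i/y$.

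We claim that, given this event, $\mathbb EZ_i\to1$. The conditional failure probability is $y$, so $Z_i\ge1$ with probability at least $1-y$. Since $Z_i\le C_i$, it is enough to show that $Z_i\ge2$ has conditional probability tending to zero.

Rescale time so that $\ell_i=1$. Fix $\epsilon\in(0,1)$ and put $\eta=c_1\beta/(\epsilon x)$. Eventually, in every state,

$$Q_k(\tau)\le\pi_k(\tau)\le\epsilon y+Q_k((1-\eta)\tau). \tag{13}$$

The lower bound holds because wins occur at rate at most one. For the upper bound, stop when the bid is first at most $\epsilon x$. Until then wins occur at rate at least $1-\eta$, by (12). At that time the failure probability is at most $G_i(\epsilon x)/G_i(v)\le\epsilon y$.

Let $(k,\tau)$ be a state with bid $x$, so that $\pi_k(\tau)=y$. The lower bound in (13) gives $\tau\ge\log(1/y)\to\infty$. The upper bound gives $\tau=O(\log(1/y))$, since $k\le C_i$. Hence $\eta\tau\to0$.

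We may assume $k\ge2$. For fixed $h$ and $0\le\theta\le h$,

$$\pi_{k-1}(\tau-\theta)\le\epsilon y+e^{\eta\tau+h}Q_{k-1}(\tau)\le\epsilon y+e^{\eta\tau+h}\frac{C_i}{\tau}Q_k(\tau)\le(\epsilon+o(1))y.$$

The next win occurs within time $h$, except with probability at most $e^{-h}+o(1)$. If it does, Proposition 3.2 shows that the bid returns to $x$ with probability at most $\epsilon+o(1)$. Since $\epsilon$ and $h$ are arbitrary, the claim follows.

In the original time scale, a contract bidding above $x$ wins at rate $(1-o(1))\ell_i$. Its expected time above $x$ is therefore $(1+o(1))\phi_iv/(\ell_ix)$. Multiplying by $a_ir_{ij}$ and summing over $i$ gives $m_j\{b>x\}$. This tends to zero by (12), and $1-W_j(x)=1-e^{-m_j\{b>x\}}$. ∎

### Proof of Theorem 6.1

We first record three facts:

$$W(0)\ge w,\qquad\mathbb EK(tT)\ge\kappa(t)T-1,\qquad\operatorname{Var}K(tT)\le T. \tag{14}$$

Applying (2) to all states gives $1-W(0)=a\,\mathbb E[C-K(T)]\le\rho c$, which is the first. Applying it to the states of age at most $tT$ gives $a\,\mathbb E[C-K(tT)]\le1-e^{-\rho t}$, which is the second. For the third, the win rate $\omega_K$, with $\omega_0=0$, is nondecreasing in $K$. The derivative of the variance with respect to age is therefore $\mathbb E\omega_K-2\operatorname{Cov}(K,\omega_K)\le1$.

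The function $\kappa$ is convex and lies strictly below $1-t$ at both $0$ and $t^*$. Hence $\gamma>0$. Let $\phi$ be the failure probability.

*Lower bound on $\phi$.* Fix $t<t^*$. By (14), $K(tT)\ge\kappa(t)T-T^{2/3}$ with probability tending to one. The contract fails if it sees fewer than $K(tT)$ further auctions. By (10),

$$\liminf T^{-1}\log\phi\ge-I(\kappa(t),1-t).$$

Optimizing over $t$ gives $\phi\ge e^{-\gamma T-o(T)}$.

*Upper bound on $\phi$.* We construct win rates to use in (7). For small $\epsilon>0$, let

$$f(t)=c+\epsilon-(1-\epsilon)\frac{1-e^{-\rho t}}{\rho}.$$

Its zero $t_\epsilon$ is less than one, and tends to $t^*$ as $\epsilon\to0$. Call a contract *late* from the first age $tT$ at which it is unfulfilled and $\tilde K\ge Tf(t)$. Let an unfulfilled contract win at rate $(1-\epsilon)e^{-\rho t}$ until it is late, and at rate $1-\epsilon$ afterwards.

A contract that is never late is fulfilled by age $t_\epsilon T$. One that becomes late does so with $\tilde K=Tf(t)$, because $\tilde K$ only jumps down. By (10),

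$$\mathbb E\tilde K(T)\le C\exp\Big(-T\min_{0\le t\le t_\epsilon}I\big(f(t),(1-\epsilon)(1-t)\big)\Big). \tag{15}$$

Becoming late requires a Poisson count to fall at least $\epsilon T$ below its mean. By Kolmogorov's maximal inequality, this has probability $o(1)$. For large $T$, the total mass $\eta$ of late contracts therefore satisfies $e^{-\eta}\ge1-\epsilon$.

For a set $E$ of states, split $\tilde m(E)=\eta_E+\mu_E$ into late contracts and the rest. The rest have density at most $\rho$ in the scaled age $t$, so their integral of $e^{-\rho t}$ over $E$ is at most $1-e^{-\mu_E}$. Thus

$$\int_Eu\,d\tilde m\le e^{-\eta_E}\big(\eta_E+1-e^{-\mu_E}\big)\le1-e^{-\tilde m(E)}.$$

Take $E=\{b>x\}$ and integrate over $x$, to get $\int ub\,d\tilde m\le\int_0^v(1-e^{-\nu})\,dx$. Then (7) and (6) give

$$av\,\mathbb E\tilde K(T)\ge\Psi(\nu)\ge J=av\,\mathbb EK(T)\ge av\phi.$$

Combining this with (15) and letting $\epsilon\to0$ gives $\phi\le e^{-\gamma T+o(T)}$.

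Finally, $wx\le G(x)\le x$ by (14). The claim about the opening bid follows from (5), and the claim about the tail follows from (9). ∎

### Proof of Theorem 6.2

Condition (11) implies $c<w$. By continuity, choose $c'>c$ and $h>1/w$ such that

$$I(c'+\Delta/h,\,1)<I(c'/w,\,1-\Delta). \tag{16}$$

The main step is to find $\tau_0$, independent of $T$, such that

$$b_{k+1}(\tau+h)>b_k(\tau)\qquad\text{whenever }\tau\ge\tau_0\text{ and }k\le c'\tau. \tag{17}$$

In words, a contract in this region lowers its bid if it wins one item in time $h$.

*Step 1: a change of variable.* Let $U_k(\tau)=\int_{b_k(\tau)}^vdx/G(x)$, with $U_0=\infty$. By (4), $U_k'=1-G(b_{k-1})/G(b_k)$. Since $(\log G)'=W/G$ and $w\le W\le1$,

$$e^{-(U_{k-1}-U_k)}\le\frac{G(b_{k-1})}{G(b_k)}\le e^{-w(U_{k-1}-U_k)}.$$

So $z_k=e^{-U_k}$ satisfies $z_k'\ge z_{k-1}-z_k$, and $\hat z_k=e^{-wU_k}$ satisfies $\hat z_k'\le w(\hat z_{k-1}-\hat z_k)$. Both equal one at $\tau=0$ for $k\ge1$. Since $Q_k'=Q_{k-1}-Q_k$, induction on $k$ gives

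$$-\frac1w\log Q_k(w\tau)\le U_k(\tau)\le-\log Q_k(\tau). \tag{18}$$

*Step 2: single crossing.* Put $D_k(\tau)=b_{k+1}(\tau+h)-b_k(\tau)$. Then $D_0>0$, while $D_k(0)<0$ for $k\ge1$. By (4),

$$D_k'=-\sigma_kD_k+\sigma_{k-1}D_{k-1},$$

where the $\sigma_k(\tau)\in[w,1]$ are difference quotients of $G$. The derivative of $D_k\exp(\int_0^\tau\sigma_k)$ therefore has the sign of $D_{k-1}$. By induction, each $D_k$ stays positive once it is positive, and it cannot become positive before $D_{k-1}$ does. Consequently,

$$D_k(\tau)\le0\quad\Longrightarrow\quad D_p(\tau')\le0\ \text{ for all }p\ge k,\ \tau'\le\tau. \tag{19}$$

*Step 3: proof of (17).* Suppose that $D_k(\tau)\le0$ with $k\le c'\tau$. Put $p=\lceil c'\tau\rceil$ and $l=\lfloor\Delta\tau/h\rfloor$. Applying (19) $l$ times gives $b_{p+l}(\tau)\le b_p(\tau-lh)$, that is, $U_{p+l}(\tau)\ge U_p(\tau-lh)$. By (18),

$$-\frac1\tau\log Q_{p+l}(\tau)\ge-\frac1{w\tau}\log Q_p\big(w(\tau-lh)\big).$$

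Neither side depends on $T$. By (10), as $\tau\to\infty$ they tend to the left and right sides of (16), respectively. This is a contradiction for all large $\tau$, which proves (17).

*Step 4: ranking by age.* An unfulfilled contract wins at rate at least $w$. Coupling with a Poisson process shows that, with probability tending to one,

$$K(t'T)\le K(tT)-w(t'-t)T+T^{2/3}\qquad\text{for all }t\le t'\text{ with }K(t'T)\ge1. \tag{20}$$

Take $t=0$ and recall that $c<w$. On this event, for large $T$, every unfulfilled state visited has $\tau\ge(1-c/w-o(1))T$ and $k\le c'\tau$. It therefore lies in the region of (17).

Fix $0\le t_1<t_2\le1$. Let $(k_1,\tau_1)$ and $(k_2,\tau_2)$ be the states of independent contracts of ages $t_1T$ and $t_2T$. By (14), their requirements at age $t_1T$ differ by at most $T^{2/3}$, with probability tending to one. Suppose that this holds, that both satisfy (20), and that $k_2\ge1$. Since $w>1/h$, for large $T$ we have

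$$k_1\ge k_2+l,\qquad l=\lceil(t_2-t_1)T/h\rceil.$$

The points $(k_2+p,\tau_2+ph)$, for $0\le p\le l$, lie in the convex region of (17), because both endpoints do. By (17) and Proposition 3.1,

$$b_{k_2}(\tau_2)<b_{k_2+l}(\tau_2+lh)\le b_{k_1}(\tau_1).$$

So, with probability tending to one, either the older contract is fulfilled or the younger bids more. If $t_2<t^*$, then (14) shows that the older is unfulfilled with probability tending to one. This proves the first claim.

*Step 5: the path.* Fix $t<t^*$, and let $B$ be the bid of a contract of age $tT$. Let $\hat B(t')$ be the bid of an independent contract of age $t'T$, with fulfilled contracts assigned the bid zero. By Step 4 and bounded convergence,

$$m\{b>B\}=\rho\int_0^1\mathbb P\{\hat B(t')>B\mid B\}\,dt'\to\rho t$$

in probability. By (1), the expected win rate at age $tT$ tends to $e^{-\rho t}$. Integrating gives $\mathbb EK(tT)/T\to\kappa(t)$ for $t\le t^*$.

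The variance bound in (14) turns this into convergence in probability. Since $K$ is nonnegative and nonincreasing, the limit is zero for $t\ge t^*$. The limit is continuous and the paths are monotone, so the convergence is uniform in $t$. ∎
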